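# A proof by moments that confidence transducers are valid

Claude

*Autonomous unpublished manuscript*

## Abstract

Vovk proved that a randomised confidence transducer outputs independent and uniformly distributed p-values, provided the data agrees with its on-line compression model and ties are broken by independent uniform random numbers. We give a simpler proof of this theorem in its full generality. It computes the joint moments of the p-values from the fact that a finite list of numbers attains its minimum for the first time at exactly one position. No quantiles are needed, and discrete, continuous and mixed distributions are handled by the same calculation.

## Contents

1. Introduction
2. On-line compression models
3. Confidence transducers and the main result
4. Discrete and Gaussian models

References

A. Appendix: Proof of Theorem 1

B. Appendix: Earlier proofs and sources of the ideas

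## 1 Introduction

Confidence transducers, now usually called conformal transducers, turn a stream of examples into a stream of p-values. For exchangeable examples, their on-line validity was established in (Vovk, 2002). The main theorem of (Vovk, 2004) extends this to any data-generating distribution that agrees with an on-line compression model: the randomised p-values are independent and uniform on $[0,1]$. The general proofs known to us have two parts. One shows that a single p-value is conditionally uniform, by fixing a significance level and examining what happens at the corresponding critical value. The other obtains independence by reversing time.

In this paper we keep the reversal of time and dispense with the analysis of critical values, which is where the technical work lies. The $k$th power of a p-value, averaged over its random number, is $1/(k+1)$ times a sum of $k+1$ terms. The conditional expectations of these terms are the probabilities that a list of $k+1$ independent scores first attains its minimum at positions $0,1,\dots,k$, and so they add up to 1. This gives all the joint moments of the p-values, and the moments give the theorem.

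The definitions are recalled in §2 and the theorem is stated in §3. In §4 we show what the key identity becomes in some familiar models. The complete proof is in Appendix A. Appendix B compares it with the earlier proofs and credits its ingredients.

## 2 On-line compression models

We follow (Vovk, 2004). Let $\mathbf Z$ (*examples*) and $\Sigma$ (*summaries*) be arbitrary measurable spaces, and put $\mathbf W:=\Sigma\times\mathbf Z$. An *on-line compression model* is specified by:

1. an initial summary $\square\in\Sigma$;
2. measurable *forward functions* $F_n:\mathbf W\to\Sigma$, $n=1,2,\dots$;
3. *backward kernels* $B_n$, $n=1,2,\dots$, which are probability kernels from $\Sigma$ to $\mathbf W$ satisfying $B_n(F_n^{-1}(\sigma)\mid\sigma)=1$ for $\sigma\in F_n(\mathbf W)$.

A sequence of examples $z_1,z_2,\dots$ determines
$$
\sigma_0:=\square,\qquad w_n:=(\sigma_{n-1},z_n),\qquad \sigma_n:=F_n(w_n).
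$$
Thus $w_n$ is the input of the $n$th update and $\sigma_n$ is its output. Let $\mathcal G_n$ be the $\sigma$-algebra on $\mathbf Z^\infty$ generated by $\sigma_n,z_{n+1},z_{n+2},\dots$. A probability distribution $P$ on $\mathbf Z^\infty$ *agrees* with the model if, for every $n$ and every measurable $D\subseteq\mathbf W$,
$$
P(w_n\in D\mid\mathcal G_n)=B_n(D\mid\sigma_n)\quad\text{a.s.}\tag{1}
$$

## 3 Confidence transducers and the main result

An *individual strangeness measure* is a sequence of measurable functions $A_n:\mathbf W\to\mathbb R$; we call their values *scores*. Set
$$
\begin{aligned}
b_n(\sigma,w)&:=B_n(\{v:A_n(v)>A_n(w)\}\mid\sigma),\\
c_n(\sigma,w)&:=B_n(\{v:A_n(v)\ge A_n(w)\}\mid\sigma).
\end{aligned}
$$
When the arguments are omitted, they are understood to be $(\sigma_n,w_n)$. Given numbers $\theta_1,\theta_2,\ldots\in[0,1]$, the *randomised confidence transducer* associated with $(A_n)$ outputs the p-values
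$$
p_n:=b_n+\theta_n(c_n-b_n).\tag{2}
$$

**Theorem 1** (Vovk, 2004) *Let $z_1,z_2,\dots$ be generated by a distribution $P$ that agrees with an on-line compression model. Let $\theta_1,\theta_2,\dots$ be uniform on $[0,1]$, independent of each other and of the examples. Then, for every individual strangeness measure, the p-values $p_1,p_2,\dots$ are independent and uniform on $[0,1]$.*

Calibration follows in the usual way. A region predictor at significance level $\delta\in(0,1)$ errs at trial $n$ when $p_n\le\delta$. Under the assumptions of the theorem these events are independent and have probability $\delta$, so their frequency tends to $\delta$ almost surely. The deterministic transducer outputs $c_n\ge p_n$, and so it errs no more often.

## 4 Discrete and Gaussian models

This section is an illustration and is not used in the proof. Fix $n$ and $\sigma$, and write $Q:=B_n(\cdot\mid\sigma)$, $b:=b_n(\sigma,\cdot)$ and $c:=c_n(\sigma,\cdot)$. The key identity, proved in Appendix A, is
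$$
\sum_{j=0}^{k}\int b^{\,j}c^{\,k-j}\,dQ=1,\qquad k=0,1,\dots,\tag{3}
$$
where $0^0:=1$, here and below.

In the exchangeability and Markov models the score takes finitely many values under $Q$. List those of positive probability in decreasing order, and let $0=q_0<q_1<\dots<q_l=1$ be their cumulative probabilities. At the $i$th value we have $b=q_{i-1}$ and $c=q_i$, and (3) becomes the telescoping sum
$$
\sum_{i=1}^{l}\left(q_i^{k+1}-q_{i-1}^{k+1}\right)=1 .
$$

In the Gaussian model, take the score to be the distance from $z_n$ to the mean of the previous examples. If $n\ge3$ and the sample variance recorded in $\sigma$ is positive, the score has no atoms under $Q$. Then $b=c$, and (3) says that each of $k+1$ independent scores is the smallest with probability $1/(k+1)$.

The proof of (3) makes no distinction between these two situations, and it covers all those in between.

## References

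Angelopoulos, A. N., Barber, R. F. and Bates, S. (2024), *Theoretical Foundations of Conformal Prediction*, arXiv:2411.11824.

Bayes, T. (1763), An essay towards solving a problem in the doctrine of chances, *Philosophical Transactions of the Royal Society of London* **53**, 370–418.

Brockwell, A. E. (2007), Universal residuals: a multivariate transformation, *Statistics and Probability Letters* **77**, 1473–1478.

Ferguson, T. S. (1967), *Mathematical Statistics: A Decision Theoretic Approach*, Academic Press, New York.

Kallenberg, O. (2002), *Foundations of Modern Probability*, second edn, Springer, New York.

Lardy, T. and Pérez-Ortiz, M. F. (2024), Anytime-valid tests of group invariance through conformal prediction, arXiv:2401.15461.

Murray, F. H. (1930), Note on a scholium of Bayes, *Bulletin of the American Mathematical Society* **36**, 129–132.

Oertel, F. (2013), An analysis of the Rüschendorf transform – with a view towards Sklar's theorem, arXiv:1312.4997.

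Rüschendorf, L. (2009), On the distributional transform, Sklar's theorem, and the empirical copula process, *Journal of Statistical Planning and Inference* **139**, 3921–3927.

Vovk, V. (2002), On-line Confidence Machines are well-calibrated, *in* 'Proceedings of the Forty-Third Annual IEEE Symposium on Foundations of Computer Science', pp. 187–196.

Vovk, V. (2004), Well-calibrated predictions from on-line compression models, On-line Compression Modelling project, Working Paper #8 (April 2003, revised March 2004).

Vovk, V., Gammerman, A. and Shafer, G. (2022), *Algorithmic Learning in a Random World*, second edn, Springer, Cham.

## A Appendix: Proof of Theorem 1

Besides Fubini's theorem and the elementary properties of conditional expectation, we need two textbook facts.

**A.** Let $K$ be a probability kernel from a measurable space $S$ to $\mathbf W$, and let $f$ be a bounded measurable function on $S\times\mathbf W$. Then $g(s):=\int f(s,w)\,K(dw\mid s)$ is measurable. If $\xi$ is a $\mathcal G$-measurable random element of $S$ and $K(\cdot\mid\xi)$ is a conditional distribution of $\eta$ given $\mathcal G$, then $\mathbb E(f(\xi,\eta)\mid\mathcal G)=g(\xi)$ a.s. (For indicators of rectangles this is immediate, and the monotone class theorem does the rest; see Kallenberg 2002, Chapters 1 and 6.)

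**B.** A probability distribution on $[0,1]^N$ is determined by its mixed moments. (By the Weierstrass theorem, polynomials are dense in $C([0,1]^N)$.)

Fact A, with $S=\Sigma\times\mathbf W$, shows that the functions $b_n$ and $c_n$ are measurable.

### Proof of the Theorem

Fix $N$ and non-negative integers $k_1,\dots,k_N$, and put
$$
m_n:=\sum_{j=0}^{k_n}b_n^{\,j}\,c_n^{\,k_n-j},\qquad n=1,\dots,N .
$$

*Averaging over the random numbers.* We have
$$
(k+1)\int_0^1\bigl(b+\theta(c-b)\bigr)^k\,d\theta=\sum_{j=0}^k b^{\,j}c^{\,k-j},
$$
since both sides are polynomials in $b$ and $c$ that become $c^{k+1}-b^{k+1}$ on multiplication by $c-b$. As $b_n$ and $c_n$ depend only on the examples, integrating out $\theta_1,\dots,\theta_N$ in (2) gives
$$
\mathbb E\left(p_1^{k_1}\cdots p_N^{k_N}\right)=\frac{\mathbb E(m_1\cdots m_N)}{(k_1+1)\cdots(k_N+1)}.\tag{4}
$$

*The first minimum.* Fix $n$ and $\sigma$, write $k:=k_n$, and draw $v_0,\dots,v_k$ independently from $B_n(\cdot\mid\sigma)$. The list $A_n(v_0),\dots,A_n(v_k)$ first attains its minimum at position $j$ if and only if the $j$ earlier scores are $>A_n(v_j)$ and the $k-j$ later scores are $\ge A_n(v_j)$. Given $v_j=w$, this has probability $b_n(\sigma,w)^j\,c_n(\sigma,w)^{k-j}$. There is exactly one such position, so
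$$
\sum_{j=0}^{k}\int b_n(\sigma,w)^j\,c_n(\sigma,w)^{k-j}\,B_n(dw\mid\sigma)=1 .
$$
This is (3). By (1) and Fact A, it implies
$$
\mathbb E(m_n\mid\mathcal G_n)=1\quad\text{a.s.}\tag{5}
$$

*Removing the factors.* The bounded variables $m_{n+1},\dots,m_N$ are $\mathcal G_n$-measurable, because the forward functions compute all later summaries from $\sigma_n,z_{n+1},z_{n+2},\dots$. So (5), applied for $n=1,\dots,N$ in turn, gives
$$
\mathbb E(m_1\cdots m_N)=\mathbb E(m_2\cdots m_N)=\dots=\mathbb E(m_N)=1 .
$$
By (4), $(p_1,\dots,p_N)$ has the same moments as the uniform distribution on $[0,1]^N$. By Fact B it has that distribution. This holds for every $N$, which proves the theorem. ∎

**Remark** The calculation is unchanged if we carry along the indicator of an event $E\in\mathcal G_N$, since $\mathcal G_N\subseteq\mathcal G_n$ for $n\le N$. It then gives
$$
\mathbb E\left(\mathbb I_E\,p_1^{k_1}\cdots p_N^{k_N}\right)=\frac{P(E)}{(k_1+1)\cdots(k_N+1)}.
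$$
So we also recover the known refinement that $p_1,\dots,p_N$ are independent and uniform conditionally on $\sigma_N$ and all later examples.

## B Appendix: Earlier proofs and sources of the ideas

### Earlier proofs

The closest work is (Vovk, 2004, Appendix A), which generalises (Vovk, 2002); for a book treatment of the theory see (Vovk et al., 2022, Part IV). That proof fixes a level $\delta$ and sorts the outcomes of a backward step into three classes, according to the position of $\delta$ relative to the interval $[b_n,c_n)$. It then computes the contribution of each class. As written, it relies on these intervals covering $[0,1)$. They do so when the score takes finitely many values, but they are all empty in the atomless case of §4, which therefore needs a supplementary argument.

Lardy and Pérez-Ortiz (2024) follow the same two-part plan for models defined by compact groups. Angelopoulos et al. (2024, Theorem 8.2) treat exchangeable examples with almost surely distinct scores. Their restriction reduces the one-step analysis to the uniformity of a rank, but it excludes ties and general backward kernels.

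The shortest general proof that we can assemble from the literature combines the reversal of time with the randomised probability integral transform (Ferguson, 1967; Brockwell, 2007; Rüschendorf, 2009, Proposition 2.1; see Oertel 2013 for a detailed analysis). That result is the one-step case of Theorem 1, so its proof has to be counted. Written out, this route has four steps:

1. Add the future random numbers to $\mathcal G_n$, and check that (1) survives and that $\theta_n$ is independent of everything else involved.
2. For each level $\delta$, construct a quantile of the conditional distribution of the score.
3. Compute the probability of $p_n\le\delta$ by considering scores above, at and below the quantile. One must allow both for an atom at the quantile and for a flat stretch of the distribution function at that level.
4. Pass from conditional uniformity to independence.

Our proof keeps step 4, as the removal of factors. It replaces steps 1–3 by the integral of a polynomial and the observation about the first minimum. The random numbers disappear at the outset, so the assumption (1) is used exactly as stated. No level or quantile is chosen, and ties need no treatment beyond the word "first". The only added ingredient is Fact B, which involves neither ties nor conditioning.

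### Sources of the ideas

Theorem 1 and the idea of conditioning on the summary and the future are Vovk's. For a random variable $X$ with a continuous distribution function $F$, it is folklore that $\mathbb E F(X)^k=1/(k+1)$ by symmetry among $k+1$ independent copies; this is essentially the billiard-table argument of Bayes (1763). Recovering the uniform distribution from these moments is also classical; see Murray (1930) on Bayes's scholium. Splitting an event according to the first position of an extremum is a standard device.

Our contribution is the observation that averaging $p_n^k$ over $\theta_n$ produces exactly the terms of this splitting, for an arbitrary distribution of the score, and that the resulting identities multiply along the backward steps of the model. We are not aware of an earlier proof of Theorem 1 along these lines.
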